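# Convex finite-time targeted exploration for systems with energy-bounded disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inputs of minimal energy that guarantee a prescribed parameter accuracy for an uncertain linear system with measured state and energy-bounded disturbances. The existing design rests on a linearized sufficient condition, and it assumes stability and the absence of transients. We give a quadratic test on the input that is sufficient for the desired accuracy. For two or more states, the test is also necessary for every estimator, up to a boundary layer of the prior set. It leads to a single semidefinite program for piecewise multi-sine inputs. The resulting guarantee holds beyond an explicit experiment length, from any initial state, and without stability. If the prior contains only stable, controllable systems and is subdivided finely enough, then at high accuracy the energy comes arbitrarily close, in ratio, to the minimum over all open-loop inputs and all estimators. We also prove that, when the dimensions are allowed to grow, approximating this minimum is NP-hard.

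## 1 Introduction

Model-based control needs an accurate model, and the experiments that provide one cost energy. Targeted exploration asks for the cheapest input that guarantees a specified accuracy before any data are seen. This paper treats the question for linear systems whose disturbances are known only to have bounded energy.

For stochastic disturbances, the asymptotic information matrix is affine in the input spectrum, which makes input design convex [10, 11]. Versions that are robust to the unknown parameters are studied in [12, 13]. For pointwise bounded disturbances, sufficient conditions for a given accuracy are derived in [3], following quantitative versions of the fundamental lemma [6, 7]. The energy-bounded case was addressed by Venkatasubramanian, Köhler, Cannon and Allgöwer [1]. Their main result [1, Thm. 13] gives linear matrix inequalities (LMIs) under which a multi-sine input achieves the desired accuracy. It assumes a Schur stable system and sets the transient to zero. The LMIs are linearized around a candidate input and solved repeatedly, and no bound on the excess energy is given. The follow-up [2] includes transients for stable systems with sub-Gaussian noise, but retains the linearization.

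In this paper, we strengthen [1, Thm. 13] as follows.

- We give a test that handles the disturbance exactly. It is sufficient for constrained least squares. With at least two states, it is necessary for any estimator once the prior is shrunk by the desired accuracy (Theorem 4).
- From the transfer matrix bounds used in [1], we obtain one semidefinite program (SDP) with no linearization. Beyond an explicit experiment length, its guarantee needs neither stability nor an assumption on transients. We also determine exactly when it is feasible (Theorem 9).
- For stable systems, we bound its energy against the best open-loop experiment. For stable, controllable priors the ratio can be brought arbitrarily close to one at high accuracy, by subdividing the prior (Corollary 10).
- Subdivision can be expensive. We show that, unless P = NP, no polynomial-time design comes close to the optimum on all priors (Theorem 12).

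Section 2 states the problem and Section 3 recalls a least squares bound. Section 4 contains the results, and Section 5 gives an example. The longer proofs are in the appendices.

## 2 Problem statement

**Notation:** Complex conjugation is denoted by $(\cdot)^*$ and conjugate transposition by $(\cdot)^{\mathsf H}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\Delta\|_D=\|\Delta D^{1/2}\|_F$. For a sequence, $\|w\|^2=\sum_k\|w_k\|^2$. The mean of $f$ over the unit circle is $\oint f$.

### 2.1 Setting

The system is
$$x_{k+1}=A_{\rm tr}x_k+B_{\rm tr}u_k+w_k=\Theta_{\rm tr}\phi_k+w_k,\qquad k=0,\dots,T-1,\tag{1}$$
with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, regressor $\phi_k=[x_k^\top,u_k^\top]^\top$ and parameter $\Theta_{\rm tr}=[A_{\rm tr},B_{\rm tr}]$. The initial state lies in $\mathcal X_0$, which is either $\{0\}$, as in [1], or $\mathbb R^n$.

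**Assumption 1.** $\|w\|^2\le\gamma_{\rm w}$ for a known $\gamma_{\rm w}>0$.

**Assumption 2.** For known $\hat\Theta_0$ and $D_0\succ0$,
$$\Theta_{\rm tr}\in\mathbf\Theta_0:=\{\Theta:\|\Theta-\hat\Theta_0\|_{D_0}\le1\}.\tag{2}$$

**Exploration goal:** Given $D\succ0$, the estimate $\hat\Theta$ should satisfy
$$\|\hat\Theta-\Theta_{\rm tr}\|_D\le1.\tag{3}$$
This is the goal of [1] in matrix form, with $D=D_{\rm des}$.

An input *succeeds on* $\mathcal X_0$ if some estimator, meaning any function of the data, satisfies (3) for all $x_0\in\mathcal X_0$ and all $w,\Theta_{\rm tr}$ allowed by Assumptions 1 and 2. Our benchmark $E^\star$ is the infimum of $\|u\|^2$ over inputs of all finite lengths that succeed on $\{0\}$, with $\gamma_{\rm w}$ fixed.

Lower bounds will involve the shrunken prior
$$\mathbf\Theta_0^-:=\{\Theta:\ \Theta+\Delta\in\operatorname{int}\mathbf\Theta_0\text{ whenever }\|\Delta\|_D\le1\}.$$
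It contains $\hat\Theta_0$ if $D\succ D_0$, that is, if the goal improves on the prior. It contains any given interior point of $\mathbf\Theta_0$ once $\lambda_{\min}(D)$ is large enough.

### 2.2 Exploration strategy

Let $T=mN$. Choose distinct $N$-th roots of unity $z_1,\dots,z_L$, closed under conjugation, and define $i'$ by $z_{i'}=z_i^*$. We apply $m$ multi-sines in succession, without resetting the state:
$$u_{(s-1)N+k}=\sum_{i=1}^L\bar u_{s,i}z_i^k,\qquad 0\le k<N,\quad 1\le s\le m,\tag{4}$$
where $\bar u_{s,i'}=\bar u_{s,i}^*\in\mathbb C^m$. The decision variable is
$$S=\operatorname{diag}(S_1,\dots,S_L),\qquad S_i=N\sum_{s=1}^m\bar u_{s,i}\bar u_{s,i}^{\mathsf H}.\tag{5}$$
Then $\|u\|^2=\operatorname{tr}S$, and $S$ lies in the convex cone $\mathcal S$ defined by $S_i\succeq0$ and $S_{i'}=S_i^*$.

Every $S\in\mathcal S$ arises in this way: factor $S_i=NF_iF_i^{\mathsf H}$ with square $F_i$ and $F_{i'}=F_i^*$, and use the columns of $F_i$ as amplitudes. For $m=1$ the amplitudes can be taken real, and (4) is the input used in [1].

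## 3 Preliminaries on data-driven uncertainty quantification

Let $\Phi=[\phi_0,\dots,\phi_{T-1}]$, $X=[x_1,\dots,x_T]$ and $R(\Theta)=X-\Theta\Phi$. The *ordinary* least squares estimate minimizes $\|R(\Theta)\|_F$ over all $\Theta$. The *constrained* estimate minimizes it over $\mathbf\Theta_0$. The next bound is standard, and for the ordinary estimate it describes Fogel's non-falsified set [8].

**Lemma 3.** Under Assumptions 1 and 2, either estimate satisfies
$$\|(\hat\Theta-\Theta_{\rm tr})\Phi\|_F^2\le G:=\gamma_{\rm w}-\|R(\hat\Theta)\|_F^2.\tag{6}$$

*Proof.* The matrix $\hat\Theta\Phi$ is the projection of $X$ onto a closed convex set containing $\Theta_{\rm tr}\Phi$. Hence $\|R(\hat\Theta)\|_F^2+\|(\hat\Theta-\Theta_{\rm tr})\Phi\|_F^2\le\|R(\Theta_{\rm tr})\|_F^2\le\gamma_{\rm w}$. $\square$

## 4 Targeted exploration

We first characterize successful inputs in the time domain (Section 4.1), and then through their spectral lines (Section 4.2). Sections 4.3 and 4.4 add the parametric uncertainty and give the SDP. Section 4.5 treats computational hardness.

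### 4.1 Necessary and sufficient conditions for exploration

Let $\mathcal V=\{v\in\mathbb R^{n+m}:v^\top Dv=1\}$. For any finite input $u$, define
$$Q_u(\Theta,v):=\min\big\{\|r\|^2+\|v^\top\Phi\|^2:\ x_{k+1}=\Theta\phi_k+r_k,\ x_0\in\mathcal X_0\big\}.\tag{7}$$
The minimum is over $x_0$ and unconstrained $r$. Thus $Q_u$ is a quadratic form in $u$, and it is linear in $uu^\top$.

**Theorem 4.** Let Assumptions 1 and 2 hold.

(a) If $Q_u\ge\gamma_{\rm w}$ on $\mathbf\Theta_0\times\mathcal V$, then the constrained least squares estimate satisfies (3) for all $x_0\in\mathcal X_0$.

(b) Suppose $u$ succeeds on $\mathcal X_0$. If $n\ge2$, then $Q_u\ge\gamma_{\rm w}$ on $\mathbf\Theta_0^-\times\mathcal V$. For every $n\geq 1$, the disturbance-free trajectory of each $\Theta\in\mathbf\Theta_0^-$ from $x_0=0$ satisfies $\Phi\Phi^\top\succeq\gamma_{\rm w}D$.

*Proof.* (a) The data form a trajectory of $\hat\Theta\in\mathbf\Theta_0$ with $r=R(\hat\Theta)$. The hypothesis therefore gives $\Phi\Phi^\top\succeq GD$. If $G>0$, then (6) yields (3).

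If $G=0$, then $(\hat\Theta-\Theta_{\rm tr})\Phi=0$, so it suffices to show that $\Phi$ has full row rank. Suppose $v^\top\Phi=0$ with $v\in\mathcal V$. Keep $x_0$ and replace $r$ by $(1-t)r$. The cost in (7) becomes $(1-t)^2\gamma_{\rm w}+O(t^2)$, which is below $\gamma_{\rm w}$ for small $t>0$. This is a contradiction.

(b) Suppose a trajectory of $\Theta\in\mathbf\Theta_0^-$ has $\|R\|_F^2+\|v^\top\Phi\|^2<\gamma_{\rm w}$, where $R=R(\Theta)$ and $v\in\mathcal V$. If $n\ge2$ or $R=0$, there is a unit vector $\xi\in\mathbb R^n$ orthogonal to $R\Phi^\top v$. Put $\Theta_\pm=\Theta\pm t\xi v^\top$. The choice of $\xi$ removes the cross term, so
$$\|R(\Theta_\pm)\|_F^2=\|R\|_F^2+t^2\|v^\top\Phi\|^2.$$
For $t>1$ close to one, both systems lie in $\mathbf\Theta_0$ and generate these data with admissible disturbances. Since $\|\Theta_+-\Theta_-\|_D=2t>2$, no estimate satisfies (3) for both. $\square$

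The design in [1] aims to enforce the data condition [1, Thm. 7], which amounts to $\Phi\Phi^\top\succeq GD$ for the ordinary estimate. Any input that enforces it for all admissible data also passes test (a), because $G\ge\gamma_{\rm w}-\|r\|^2$ along every trajectory in (7).

### 4.2 Finite-time bounds based on spectral lines

For $\Theta=[A,B]$, let
$$V(z)=\begin{bmatrix}(zI-A)^{-1}B\\ I_m\end{bmatrix},\qquad Y(z)=\begin{bmatrix}(zI-A)^{-1}\\0\end{bmatrix}.\tag{8}$$
Write $V_i=V(z_i)$ and $Y_i=Y(z_i)$, and define
$$\mathcal I_S(\Theta,v):=\sum_{i=1}^L\frac{v^\top V_iS_iV_i^{\mathsf H}v}{1+\|Y_i^{\mathsf H}v\|^2}.\tag{9}$$
This function is linear in $S$. The next lemma shows that the transient costs at most a fixed number of samples per segment.

**Lemma 5.** Let $\Theta$ be any system, stable or not, with $\|Y_i\|\le\beta$ for all $i$. Put $N_0=11nL(1+\beta)$. Under the input (4), every trajectory of $x_{k+1}=\Theta\phi_k+r_k$, from any initial state, satisfies
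$$\|r\|^2+\|v^\top\Phi\|^2\ge\Big(1-\frac{N_0}{N}\Big)\mathcal I_S(\Theta,v)\qquad\text{for all }v\in\mathbb R^{n+m}.\tag{10}$$
For $\beta>1$, the statement becomes false if $N_0$ is replaced by a constant smaller than $nL(2\beta-1)$.

The proof is in Appendix A. In the other direction, any input can be moved to a frequency grid at little cost. For $\epsilon\in(0,1)$, we call $z_1,\dots,z_L$ an *$\epsilon$-grid* if they are all the $L$-th roots of unity and
$$L\ge\frac{2n}{\epsilon}\Big\lceil(1+\sqrt2\beta)\ln\frac{8n}{\epsilon}\Big\rceil.\tag{11}$$
In (4), $N$ is then a multiple of $L$.

**Lemma 6.** Fix an $\epsilon$-grid and a finite input $u$, and let $U(z)=\sum_ku_kz^{-k}$. There is $S\in\mathcal S$ with $\operatorname{tr}S\le\|u\|^2/(1-\epsilon)$ such that
$$\mathcal I_S(\Theta,v)\ge\oint\frac{|v^\top VU|^2}{1+\|Y^{\mathsf H}v\|^2}\tag{12}$$
for all real $v$ and all $\Theta$ with $\|Y(z)\|\le\beta$ on the unit circle.

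The proof is in Appendix B. By Theorem 4(a) and Lemma 5, the convex condition $(1-N_0/N)\mathcal I_S\ge\gamma_{\rm w}$ on $\mathbf\Theta_0\times\mathcal V$ guarantees (3). It has the following converse, valid at every accuracy level.

**Proposition 7.** Let $n\ge2$, let $\|Y(z)\|\le\beta$ on the unit circle for all $\Theta\in\mathbf\Theta_0$, and fix an $\epsilon$-grid. If an input of energy $E$ succeeds on $\mathbb R^n$, then some $S\in\mathcal S$ with $\operatorname{tr}S\le E/(1-\epsilon)$ satisfies $\mathcal I_S\ge\gamma_{\rm w}$ on $\mathbf\Theta_0^-\times\mathcal V$.

*Proof.* Extend the input by zero and fix $(\Theta,v)\in\mathbf\Theta_0^-\times\mathcal V$. Define real sequences $r,x\in\ell_2(\mathbb Z)$ by their transforms
$$\hat r=-\frac{Y^{\mathsf H}v\;v^\top VU}{1+\|Y^{\mathsf H}v\|^2},\qquad \hat x=(zI-A)^{-1}(BU+\hat r).$$
They satisfy the dynamics in (7). By Parseval's identity, their cost over $\mathbb Z$ equals the integral in (12). Restricting them to the experiment shows that this integral is at least $Q_u(\Theta,v)$. Now apply Theorem 4(b) and Lemma 6. $\square$

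### 4.3 Bounds on transfer matrices

Let $\mathbf V(\Theta)=[V_1,\dots,V_L]$. We cover the prior by $K\ge1$ cells.

**Assumption 8.** We know constants $\beta,\kappa>0$, centres $\Theta_1,\dots,\Theta_K\in\mathbf\Theta_0$ and matrices $\tilde\Gamma_c\succeq0$ with the following property, where $\hat V_c=\mathbf V(\Theta_c)$. Every $\Theta\in\mathbf\Theta_0$ satisfies
$$\|Y_i\|\le\beta,\qquad Y_iY_i^{\mathsf H}\preceq\kappa D,\qquad(\mathbf V-\hat V_c)(\mathbf V-\hat V_c)^{\mathsf H}\preceq\tilde\Gamma_c\tag{13}$$
for all $i$ and at least one $c$.

For $K=1$ and $\Theta_1=\hat\Theta_0$, these quantities follow from the bounds that [1, Sec. 4.3] computes over the prior. In the notation of that paper, take $\tilde\Gamma_1=\tilde\Gamma_\phi$, $\beta^2=\|\Gamma_{\rm x}\|$ and $\kappa=\|D^{-1/2}\Gamma_\phi D^{-1/2}\|$. The choice $\kappa=\beta^2/\lambda_{\min}(D)$ is always valid, so $\kappa$ can be taken small at high accuracy.

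### 4.4 Exploration SDP

Let $N>N_0$ and $\bar\gamma=(1+\kappa)\gamma_{\rm w}/(1-N_0/N)$. For each cell, consider the LMI
$$\begin{bmatrix}S+\tau_cI&-\tau_c\hat V_c^{\mathsf H}\\-\tau_c\hat V_c&\tau_c(\hat V_c\hat V_c^{\mathsf H}-\tilde\Gamma_c)-\bar\gamma D\end{bmatrix}\succeq0.\tag{14}$$
The exploration problem is
$$J:=\inf\{\operatorname{tr}S:\ S\in\mathcal S,\ \tau_c\ge0\text{ and (14) holds for }c=1,\dots,K\}.\tag{15}$$

**Theorem 9.** Let Assumptions 1, 2 and 8 hold, and let $N>N_0=11nL(1+\beta)$.

(i) *Guarantee.* If $S$ is feasible in (15) and the input (4) is applied, then the constrained least squares estimate satisfies (3) from every initial state. If $1+\kappa$ is replaced by $(1+\sqrt\kappa)^2$ in $\bar\gamma$, the ordinary estimate satisfies (3) as well. For the latter claim, (13) is needed only at $\Theta_{\rm tr}$.

(ii) *Feasibility.* Problem (15) is feasible if and only if $\tilde\Gamma_c\prec\hat V_c\hat V_c^{\mathsf H}$ for all $c$.

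(iii) *Near-optimality.* Let the frequencies form an $\epsilon$-grid. Suppose each centre lies in $\mathbf\Theta_0^-$, is Schur stable, and has $\|Y(z)\|\le\beta$ on the unit circle. If $\tilde\Gamma_c\preceq\eta^2\hat V_c\hat V_c^{\mathsf H}$ for all $c$ and some $\eta\in(0,1)$, then
$$E^\star\le J\le\frac{1+\kappa}{(1-\epsilon)(1-N_0/N)}\left(\frac{1+2\eta\sqrt{Lm}}{1-\eta^2}\right)^2E^\star.\tag{16}$$

The proof is in Appendix C. For $K=1$, the inequality in (ii) is the one that [1] notes, after its Theorem 13, to be necessary for feasibility of its own LMIs. Here it is also sufficient, for every $D$ and $\gamma_{\rm w}$. With more cells, the prior need not be small.

**Corollary 10.** Suppose every system in $\mathbf\Theta_0$ is Schur stable and controllable, and let $\beta$ bound $\|Y(z)\|$ over the unit circle and $\mathbf\Theta_0$. Fix an $\epsilon$-grid and a multiple $N\ge N_0/\epsilon$ of $L$, and take $\kappa=\beta^2/\lambda_{\min}(D)$. There are finitely many cells and a number $\lambda_0$, independent of $D$ and $\gamma_{\rm w}$, such that (15) is feasible for every $D\succ0$ and
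$$E^\star\le J\le(1-\epsilon)^{-3}E^\star\qquad\text{whenever }D\succeq\lambda_0I.$$

*Proof.* If $v^{\mathsf H}\mathbf V=0$, then the polynomial $\det(zI-A)\,v^{\mathsf H}V(z)$ has degree at most $n$ and vanishes at $L>n$ points. It is therefore zero, and controllability gives $v=0$. By compactness, $\mathbf V\mathbf V^{\mathsf H}\succeq\sigma^2I$ on $\mathbf\Theta_0$ for some $\sigma>0$.

Choose $\eta\in(0,1)$ so that the squared factor in (16) is at most $(1-\epsilon)^{-1/2}$. By continuity, there are finitely many interior centres such that each $\Theta\in\mathbf\Theta_0$ has $\|\mathbf V-\hat V_c\|\le\eta\sigma$ for some $c$. Take $\tilde\Gamma_c=\eta^2\sigma^2I$. Feasibility follows from Theorem 9(ii). For large $\lambda_0$, all centres lie in $\mathbf\Theta_0^-$ and $1+\kappa\le(1-\epsilon)^{-1/2}$. Now apply (16). $\square$

The length required in Corollary 10 is $T=O\big(mn^2(1+\beta)^2\epsilon^{-2}\ln(8n/\epsilon)\big)$. It does not depend on $D$, on $\gamma_{\rm w}$, or on how weakly controllable the systems are.

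**Remark 11 (Adaptive experiments).** For $K=1$, the upper bound in (16) remains true if $E^\star$ is replaced by the worst-case energy of any deterministic feedback experiment that stops in finite time and guarantees (3). Indeed, run that experiment on $\Theta_1$ with $w=0$. The systems $\Theta_\pm$ from the proof of Theorem 4(b) can generate the same record, so the realized input gives $\Phi\Phi^\top\succeq\gamma_{\rm w}D$ at $\Theta_1$. The proof of the upper bound uses no other property of the competing experiment.

**Algorithm 1 (Targeted exploration)**

1. Choose the frequencies and cells, and compute the bounds (13).
2. Choose $N>N_0$ with $z_i^N=1$ for all $i$, and solve (15) once.
3. Factor the blocks $S_i$ and apply the input (4).
4. Compute the constrained least squares estimate.

### 4.5 Hardness for general priors

The cover in Corollary 10 may have exponentially many cells. The next result shows that the underlying difficulty belongs to the problem itself.

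**Theorem 12.** Fix $\vartheta\in(0,1)$. Given rational data $(\hat\Theta_0,D_0,D,\gamma_{\rm w})$ of total bit length $b$, with $n$ and $m$ part of the input, it is NP-hard to approximate $E^\star$ within a factor $2^{b^\vartheta}$. This holds even if all systems in $\mathbf\Theta_0$ are Schur stable and controllable, $D_0$ is diagonal, and $D\succ D_0$ is a multiple of the identity.

The proof is in Appendix D. Consequently, unless P = NP, no polynomial-time method always returns a successful input whose energy is within this factor of $E^\star$.

### 4.6 Discussion

*Summary.* For $K=1$, one LMI of order $Lm+n+m$ replaces the coupled, linearized LMIs of [1]. The stability and transient assumptions [1, Assumptions 4 and 8] are removed from the guarantee, as is the condition $x_0=0$. The factors in (16) bound the separate losses due to the disturbance, the frequency grid, the transient and the prior.

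*Limitations.* Theorem 9 requires $N>N_0$, so it does not cover very short experiments such as the one simulated in [1]. Theorem 4 has no such restriction. For $m>1$ we use $m$ successive multi-sines with phases, whereas [1] uses one sum of cosines. Near-optimality of the SDP is proved only for stable centres. For an unstable system the accuracy guarantee holds, but the state may become large.

*Related works.* Optimizing the spectrum in place of the amplitudes is classical [10, 11]. The LMI (14) uses the matrix S-procedure [9] in the same way as the third LMI of [1]. Subdividing an uncertainty set is a known technique in robust semidefinite programming [14]. General robust SDPs are known to be hard [16], and Theorem 12 establishes a strong form of hardness for the exploration problem.

The argument with two indistinguishable systems is standard in optimal recovery [15]. What makes it exact in Theorem 4 is the choice of $\xi$. Eliminating the initial state through the characteristic polynomial, as in Appendix A, is a device also used in [3, 7].

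The closest precedent for (7) and (10) is due to Peregudin and Dinh [4]. For stabilization of a scalar plant known to the input designer, they use a quadratic energy test and bound it for periodic inputs up to an unspecified endpoint constant. Lemma 5 holds in every dimension and gives an explicit loss of optimal order. The same authors prove constant-factor optimality of short stabilization experiments under spectral conditions [5].

## 5 Example

*Problem setup:* Consider the weakly coupled chain
$$\hat A_0=\begin{bmatrix}0&0\\\alpha&0\end{bmatrix},\qquad\hat B_0=\begin{bmatrix}\alpha\\0\end{bmatrix},\qquad D_0=\varrho^{-2}I,\qquad0<\alpha\le\tfrac12.$$

*Admissible initial uncertainty:* The second entry of the nominal $V(z)$ is $\alpha^2z^{-2}$. Adding $\varrho$ to the second entry of $\hat B_0$ changes it by $\varrho z^{-1}$. Any bound for a single cell centred at $\hat\Theta_0$ thus has $(\tilde\Gamma_1)_{22}\ge L\varrho^2$, while $(\hat V_1\hat V_1^{\mathsf H})_{22}=L\alpha^4$. Hence the feasibility requirement of [1] fails whenever $\varrho\ge\alpha^2$, for any choice of frequencies.

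On the other hand, for $\lambda\in\mathbb C$,
$$\sigma_{\min}^2\big([\lambda I-\hat A_0,\ \hat B_0]\big)=|\lambda|^2-\alpha|\lambda|+\alpha^2\ge\tfrac34\alpha^2,$$
with equality at $\lambda=\alpha/2$. If $\varrho<\sqrt3\alpha/2$, all systems in the prior are controllable and have $\|A\|<1$, so Corollary 10 applies. If $\varrho>\sqrt3\alpha/2$, the interior of the prior contains an uncontrollable system, and Theorem 4(b) gives $E^\star=\infty$ for large $\lambda_{\min}(D)$. The subdivided SDP therefore reaches the exact threshold for arbitrarily accurate identification. This threshold exceeds $\alpha^2$ by a factor that is unbounded as $\alpha\to0$.

*Dependence on the desired accuracy:* Replace $D$ by $tD$ with $t\ge1$. The same $\kappa$ remains valid, and $J$ is multiplied by exactly $t$. Energy-bounded disturbances therefore do not force the energy to grow faster than linearly in $D$; compare [1, Sec. 5].

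## 6 Conclusion

We characterized successful exploration inputs by a quadratic test, which for two or more states is exact up to a boundary layer of the prior. It yields a single SDP whose guarantee holds beyond an explicit experiment length and without stability. For stable, controllable priors and high accuracy, subdivision brings the energy arbitrarily close, in ratio, to the open-loop optimum. Since the general problem is hard to approximate, a natural next step is to identify classes of large priors that admit polynomial-time near-optimal designs.

## A Proof of Lemma 5

Let $a\in\mathbb R^n$ be the state part of $v$. Put $\chi(z)=\det(zI-A)$ and $\pi(z)=\operatorname{adj}(zI-A^\top)a$. By the Fejér–Riesz theorem, there is a real polynomial $d$ with all zeros in the closed unit disc such that
$$d(z)d(1/z)=\chi(z)\chi(1/z)+\pi(z)^\top\pi(1/z).\tag{A.1}$$
After multiplication by a power of $z$, we may take $\deg d=n$. At points of the unit circle where $\chi\ne0$,
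$$|d|^2=|\chi|^2\big(1+\|Y^{\mathsf H}v\|^2\big).\tag{A.2}$$

**Part I (Zeros of $d$).** We claim that if $|z_0|=1$ and $\|Y(z_0)\|\le\beta$, then every zero $\mu$ of $d$ satisfies
$$|\mu-z_0|\ge1/(1+\sqrt2\beta).\tag{A.3}$$
Suppose instead that $\delta=|\mu-z_0|<1/(1+\sqrt2\beta)$, and put $\mu'=1/\mu^*$. Then $|\mu'-z_0|\le\delta/(1-\delta)$, so both $\mu$ and $\mu'$ are within $1/(\sqrt2\beta)$ of $z_0$. Neither is an eigenvalue of $A$, since these are at distance at least $1/\beta$ from $z_0$.

Let $p=(\mu I-A^\top)^{-1}a$ and $p'=(\mu'I-A^\top)^{-1}a$. Then
$$(z_0I-A^\top)(p-p')=(z_0-\mu)p-(z_0-\mu')p'.$$
Hence $\|p-p'\|^2\le\frac12(\|p\|+\|p'\|)^2\le\|p\|^2+\|p'\|^2$, which means $\operatorname{Re}(p'^{\mathsf H}p)\ge0$. By (A.1),
$$d(\mu)d(1/\mu)=\chi(\mu)\chi(\mu')^*\,(1+p'^{\mathsf H}p)\ne0,$$
a contradiction.

**Part II (Notch polynomials).** Let $|\mu|\le1$ and $\mu\ne1$. We construct a polynomial $h_\mu$ with
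$$h_\mu(\mu)=0,\qquad h_\mu(1)=1=\max_{|z|=1}|h_\mu(z)|,\qquad\deg h_\mu\le3+\frac{7.6}{|1-\mu|}.\tag{A.4}$$
For $\mu=0$, take $h_\mu(z)=z$. Otherwise write $\mu=e^{-s+j\omega}$ with $s\ge0$ and $|\omega|\le\pi$. At least one of the following constructions applies.

If $\omega\ne0$, let $k=\lceil\pi/(2|\omega|)\rceil$ and $\nu=\mu^k$. Then $k|\omega|\in[\pi/2,3\pi/2]$, so $\operatorname{Re}\nu\le0$. The polynomial $(z^k-\nu)(z^k-\nu^*)/|1-\nu|^2$ has nonnegative coefficients that sum to one. Its degree is at most $2+\pi/|\omega|$.

If $s>0$, let $k=\lceil(\ln10)/s\rceil$ and $\nu=\mu^k$, so that $|\nu|\le0.1$. For $|\zeta|=1$,
$$\frac{|\zeta-\nu|^2}{|1-\nu|^2}+\frac{|\zeta-\nu^*|^2}{|1-\nu|^2}+\frac{|\zeta+1|^2}{4}=3+|\zeta-1|^2\Big(\frac{2\operatorname{Re}\nu}{|1-\nu|^2}-\frac14\Big)\le3.$$
By the arithmetic–geometric mean inequality, $(z^k-\nu)(z^k-\nu^*)(z^k+1)/(2|1-\nu|^2)$ has modulus at most one on the circle. Its degree is at most $3+3(\ln10)/s$.

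Take the construction of smaller degree. Since $|1-\mu|\le\sqrt{s^2+\omega^2}$ and $\pi^2+9\ln^210<7.6^2$, we obtain (A.4).

For a fixed $i$, let $h(z)=\prod_\mu h_{\mu/z_i}(z/z_i)$, where $\mu$ runs over the zeros of $d$ with multiplicity. Then $d$ divides $h$, $h(z_i)=1$, and $|h|\le1$ on the circle. By (A.3) and (A.4),
$$M:=\deg h\le n\big(3+7.6(1+\sqrt2\beta)\big)\le11n(1+\beta)=N_0/L.$$

**Part III (The bound).** We may assume $N>N_0$. Consider one segment of (4), indexed by $k=0,\dots,N-1$, with amplitudes $\bar u_i$. Put $y_k=v^\top\phi_k$ and $e_i=(z_i^k)_{k<N}$. The steady-state response is $y^{\rm ss}=\sum_i(v^\top V_i\bar u_i)e_i$.

For a scalar or vector polynomial $f=\sum_{l\le n}f_lz^l$, define the matrix $\mathcal T_f$ by
$$(\mathcal T_fy)_k=\sum_lf_l^\top y_{k+l},\qquad0\le k<N-n.$$
The entries of $\mathcal T_f\mathcal T_f^\top$ are coefficients of $f(z)^\top f(1/z)$. Thus (A.1) gives
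$$\mathcal T_\chi\mathcal T_\chi^\top+\mathcal T_\pi\mathcal T_\pi^\top=\mathcal T_d\mathcal T_d^\top\succ0.$$

The deviation $\tilde x$ from the steady state obeys $\tilde x_{k+1}=A\tilde x_k+r_k$, and $y_k-y_k^{\rm ss}=a^\top\tilde x_k$. The identity $\pi(z)^\top(zI-A)=\chi(z)a^\top$ therefore gives, for any initial state,
$$\mathcal T_\chi y-\mathcal T_\pi r=\mathcal T_\chi y^{\rm ss}=\mathcal T_dg,\qquad g=\sum_ig_ie_i,\quad g_i=\frac{\chi(z_i)}{d(z_i)}v^\top V_i\bar u_i.$$
The vector $g$ is real. Comparing $(y,r)$ with the minimum-norm solution of this linear equation yields
$$\|y\|^2+\|r\|^2\ge g^\top\mathcal T_d^\top(\mathcal T_d\mathcal T_d^\top)^{-1}\mathcal T_dg=\|g\|^2-\|Pg\|^2,\tag{A.5}$$
where $P$ is the orthogonal projector onto $\ker\mathcal T_d$.

With $h$ from Part II, let $\psi(z)=h(z)\sum_{k<N-M}(z/z_i)^k$, and identify $\psi$ with its coefficient vector. It is a multiple of $d$ of degree less than $N$. Hence it lies in the complex range of $\mathcal T_d^\top$, and $P\psi=0$. Moreover, $\psi(z_i)=N-M$, and Parseval's identity gives $\|\psi\|^2\le N-M$. Since $P$ is real,
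$$\|Pe_i\|^2=\|Pe_i^*\|^2\le\|e_i^*-\psi\|^2\le N-2(N-M)+(N-M)\le N_0/L.$$
By the Cauchy–Schwarz inequality, $\|Pg\|^2\le N_0\sum_i|g_i|^2$. The $e_i$ are orthogonal, so $\|g\|^2=N\sum_i|g_i|^2$. Insert these two relations and (A.2) in (A.5), and sum over the segments. This proves (10).

**Part IV (Sharpness).** Take $m=1$, $B=0$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with distinct $\lambda_l\in(0,1-1/\beta]$. Use unit amplitudes at $L$ points $e^{2\pi jk/N}$, where $k$ ranges over a fixed symmetric set of integers. Let $r=0$ and $v=t\mathbf 1$. Divide (10) by $t^2$, let $t\to0$, and minimize over $x_0$. Any valid constant $N_0$ must then satisfy $N_0L\ge\|P_Nu\|^2$, where $P_N$ projects onto the span of the sequences $(\lambda_l^k)_{k<N}$.

As $N\to\infty$, we have $u_k\to L$ for each $k$, and $|u_k|\le L$. The span of the infinite sequences has the orthonormal Takenaka–Malmquist basis, with generating functions
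$$\frac{\sqrt{1-\lambda_l^2}}{1-\lambda_l\zeta}\prod_{p<l}\frac{\zeta-\lambda_p}{1-\lambda_p\zeta}.$$
Evaluating them at $\zeta=1$ and using dominated convergence gives $\|P_Nu\|^2\to L^2\sum_l(1+\lambda_l)/(1-\lambda_l)$. Letting all $\lambda_l$ tend to $1-1/\beta$ shows that $N_0\ge nL(2\beta-1)$. $\square$

## B Proof of Lemma 6

Let $k=\lceil(1+\sqrt2\beta)\ln(8n/\epsilon)\rceil$, so that $nk\le\epsilon L/2$. For $|z|=1$, define
$$g_z(\zeta)=\frac1{L-nk}\sum_{l=0}^{L-nk-1}(\zeta/z)^l,\qquad c_i(z)=\frac{|g_z(z_i)|^2}{1-\epsilon/2}.$$
The discrete Parseval identity gives $\sum_i|g_z(z_i)|^2=L/(L-nk)$. Hence $\sum_ic_i(z)\le(1-\epsilon/2)^{-2}\le(1-\epsilon)^{-1}$. Put $S_i=\oint c_iUU^{\mathsf H}$. Since $c_{i'}(z^*)=c_i(z)$ and $U(z^*)=U(z)^*$, we have $S\in\mathcal S$. The trace bound follows from $\oint\|U\|^2=\|u\|^2$. Note that $S$ does not depend on $(\Theta,v)$.

Now fix $\Theta$, $v$ and $\bar u\in\mathbb C^m$. With $\chi$ and $d$ as in Appendix A, let $f=\chi\,v^\top V\bar u/d$. By (A.3), every zero $\mu$ of $d$ has $|\mu|\le1-1/(1+\sqrt2\beta)$, so $|\mu|^k\le t:=\epsilon/(8n)$.

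Let $\tilde d(\zeta)=\prod_\mu(\zeta^k-\mu^k)$. On the circle, $(1-t)^n\le|\tilde d|\le(1-t)^{-n}$. Also, $f\tilde d$ is a polynomial of degree at most $nk$, so $p=f\tilde dg_z$ has degree less than $L$. For such a polynomial, the Cauchy–Schwarz inequality and the discrete Parseval identity give $|p(z)|^2\le\sum_i|p(z_i)|^2$. Since $g_z(z)=1$ and $(1-t)^{4n}\ge1-\epsilon/2$,
$$|f(z)|^2\le\sum_ic_i(z)|f(z_i)|^2.$$
Choose $\bar u=U(z)$, use (A.2), and average over $z$. This gives (12). $\square$

## C Proof of Theorem 9

The quadratic form of (14) at a complex vector $(h,v)$ is
$$h^{\mathsf H}Sh-\bar\gamma v^{\mathsf H}Dv+\tau_c\big(\|h-\hat V_c^{\mathsf H}v\|^2-v^{\mathsf H}\tilde\Gamma_cv\big).\tag{C.1}$$

**Part I (Guarantee).** Let $\Theta$ satisfy (13) with index $c$, and take $h=\mathbf V^{\mathsf H}v$. The last term of (C.1) is nonpositive, so $\mathbf VS\mathbf V^{\mathsf H}\succeq\bar\gamma D$. For $v\in\mathcal V$ we also have $\|Y_i^{\mathsf H}v\|^2\le\kappa$. Applying Lemma 5 to $v/\sqrt t$ shows that every trajectory of $\Theta$ satisfies
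$$\|r\|^2+\frac1t\|v^\top\Phi\|^2\ge\Big(1-\frac{N_0}N\Big)\frac{\bar\gamma}{t+\kappa},\qquad t>0.\tag{C.2}$$
For $t=1$, this gives $Q_u\ge\gamma_{\rm w}$ with $\mathcal X_0=\mathbb R^n$, and Theorem 4(a) applies.

For the larger value of $\bar\gamma$, take $\Theta=\Theta_{\rm tr}$, $r=w$ and $t=\sqrt\kappa$. The right side of (C.2) is then $(1+1/t)\gamma_{\rm w}$. Hence $\Phi\Phi^\top\succeq\gamma_{\rm w}D$, and Lemma 3 gives (3) for the ordinary estimate.

**Part II (From the centres to the cells).** Suppose $S^\circ\in\mathcal S$ and $\eta\in(0,1)$ satisfy
$$\hat V_cS^\circ\hat V_c^{\mathsf H}\succeq\bar\gamma D,\qquad\tilde\Gamma_c\preceq\eta^2\hat V_c\hat V_c^{\mathsf H}\qquad\text{for all }c.\tag{C.3}$$
Define
$$\zeta=\eta\sqrt{Lm},\qquad t=\frac{(1-\eta^2)\zeta}{1+2\zeta},\qquad\lambda=t+\eta^2<1,\qquad\tau=\frac{\operatorname{tr}S^\circ}{t}.$$
Put $W=S^\circ+\tau\eta^2I$ and $S=W/(1-\lambda)\in\mathcal S$. Then $W\preceq\tau\lambda I$. With $\hat h=\hat V_c^{\mathsf H}v$, convexity gives, for every $h$,
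$$\begin{aligned}\bar\gamma v^{\mathsf H}Dv+\tau v^{\mathsf H}\tilde\Gamma_cv&\le\hat h^{\mathsf H}W\hat h\le\frac{h^{\mathsf H}Wh}{1-\lambda}+\frac{(h-\hat h)^{\mathsf H}W(h-\hat h)}{\lambda}\\&\le h^{\mathsf H}Sh+\tau\|h-\hat h\|^2.\end{aligned}$$
So (C.1) is nonnegative for $\tau_c=\tau$, and $S$ is feasible. Using $1+\zeta+2\zeta^2\le(1+\zeta)(1+2\zeta)$, we find
$$\operatorname{tr}S=\frac{1+\zeta^2/t}{1-\eta^2-t}\operatorname{tr}S^\circ\le\Big(\frac{1+2\zeta}{1-\eta^2}\Big)^2\operatorname{tr}S^\circ.\tag{C.4}$$

**Part III (Feasibility).** The lower right block of (14) forces $\tilde\Gamma_c\prec\hat V_c\hat V_c^{\mathsf H}$. Conversely, these inequalities imply (C.3) for some $\eta<1$ and a large multiple $S^\circ$ of the identity. Part II then provides a feasible point.

**Part IV (Near-optimality).** Part I gives $E^\star\le J$. Let $u$ succeed on $\{0\}$, and extend it by zero. At each centre, Theorem 4(b), Schur stability and Parseval's identity give
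$$\gamma_{\rm w}v^\top Dv\le\|v^\top\Phi\|^2\le\oint|v^\top VU|^2\qquad\text{for all real }v,$$
where $\Phi$ is the disturbance-free data matrix.

Let $S'$ be the matrix provided by Lemma 6. Apply (12) to $tv$, divide by $t^2$ and let $t\to0$. Since $\hat V_cS'\hat V_c^{\mathsf H}$ is real, we obtain $\hat V_cS'\hat V_c^{\mathsf H}\succeq\gamma_{\rm w}D$ for all $c$. Thus $S^\circ=(\bar\gamma/\gamma_{\rm w})S'$ satisfies (C.3). Combine (C.4) with $\operatorname{tr}S'\le\|u\|^2/(1-\epsilon)$, and take the infimum over $u$. This proves (16). $\square$

## D Proof of Theorem 12

We reduce from the NP-complete problem PARTITION [17]: given $s\in\mathbb Z^p$, decide whether $s^\top\sigma=0$ for some $\sigma\in\{\pm1\}^p$. Let $\ell$ be the bit length of $s$. Below, $C$ denotes positive quantities bounded by $2^{\operatorname{poly}(\ell)}$. They may change between occurrences, but they never depend on the scale $\alpha$ introduced in Part II.

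**Part I (A gap).** Let $q=2p+2$, and let $e_l$ denote the coordinate vectors of $\mathbb R^p$. Let $(G_i,H_i)$, $i=1,\dots,q$, run through the pairs $(I+e_le_l^\top,\pm I)$ for $l=1,\dots,p$, and $(I,\pm e_1s^\top)$. For $x\ne0$, define the scale-invariant function
$$F(x,y)=\sum_{i=1}^q\frac{\|y-H_ix\|^2}{\|G_ix\|^2}.$$
Since both signs occur, for $\|x\|=1$ we have
$$F(x,y)\ge F(x,0)=2\sum_{l=1}^p\frac1{1+3x_l^2}+2(s^\top x)^2.$$
Put $F_0=2p^2/(p+3)$ and $g=1/\big(p(1+8p\|s\|^2)\big)$. If $\sigma$ is a partition, then $F(\sigma,0)=F_0$.

Suppose there is no partition. Let $\|x\|=1$, and let $\sigma\in\{\pm1\}^p$ be a sign vector of $x$. The function $t\mapsto1/(1+3t)$ has second derivative at least $1/4$ on $[0,1]$. Expand it at $1/p$, and use $(x_l^2-1/p)^2\ge(x_l-\sigma_l/\sqrt p)^2/p$. The linear terms cancel, and the Cauchy–Schwarz inequality gives
$$\frac{F(x,y)-F_0}2\ge\frac{\|x-\sigma/\sqrt p\|^2}{8p}+(s^\top x)^2\ge\frac{(s^\top\sigma)^2}{p(1+8p\|s\|^2)}\ge g.\tag{D.1}$$

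**Part II (The instance).** Take $n=pq$, $m=2p$ and $\Lambda=\operatorname{diag}(I_p,2I_p,\dots,qI_p)$. Let $\hat A_0=\alpha\Lambda$, and let $\hat B_0$ have block rows $G_i^{-1}[I,\ H_i^\top]$. Write $\Theta-\hat\Theta_0=[\Delta',\Delta]$, where $\Delta$ consists of the last $p$ columns and has block rows $\Delta_i$. The prior and the goal are given by
$$\frac{\|\Delta'\|_F^2}{\alpha^{2q-2}}+\frac{\|\Delta\|_F^2}{F_0+g}\le1,\qquad D=\alpha^{-2q}I,\qquad\gamma_{\rm w}=1.$$
Throughout, $\alpha\le1/C$ for a sufficiently large $C$. Then $D\succ D_0$, and $\|A\|\le1/2$ on the prior.

The pair formed by $\Lambda$ and the first $p$ columns of $\hat B_0$ is controllable. Indeed, its controllability matrix with $q$ blocks is $\operatorname{diag}(G_i^{-1})$ times a block Vandermonde matrix, so its smallest singular value is at least $1/C$. For any system in the prior, $A/\alpha$ and the first $p$ columns of $B$ lie within $\alpha^{q-2}$ of this pair. As $q\ge4$, every system in the prior is controllable.

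If $\Delta'=0$ and $a=(a_1,\dots,a_q)\in\mathbb R^n$, then
$$a^\top\Lambda^kB=\sum_{i=1}^qi^kc_i^\top,\qquad c_i=\begin{bmatrix}G_i^{-1}a_i\\H_iG_i^{-1}a_i+\Delta_i^\top a_i\end{bmatrix}.\tag{D.2}$$
The integer matrix $(i^k)_{0\le k\le q-2,\,1\le i\le q}$ has full row rank, and its kernel is spanned by $\nu_i=(-1)^i\binom{q-1}{i-1}$. Its nonzero singular values are at least $1/C$, because each is at most $C$ and the product of their squares is a positive integer.

**Part III (A partition exists).** Let $\sigma$ be a partition. Put
$$a_i=\nu_iG_i\sigma,\qquad\Delta_i^\top=-\frac{H_i\sigma\,(G_i\sigma)^\top}{\|G_i\sigma\|^2},\qquad\Delta'=0.$$
Then $\|\Delta\|_F^2=F_0$. This system lies in $\mathbf\Theta_0^-$, because $\alpha^2+(\sqrt{F_0}+\alpha^q)^2/(F_0+g)<1$.

In (D.2) we have $c_i=\nu_i(\sigma,0)$, so $a^\top A^kB=0$ for $k\le q-2$. After normalizing $a$ to unit length, $\sum_k\|a^\top A^kB\|\le C\alpha^{q-1}$. By Theorem 4(b) and Young's convolution inequality, every successful input satisfies $\alpha^{-2q}\le C\alpha^{2q-2}\|u\|^2$. Hence
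$$E^\star\ge\alpha^{2-4q}/C.\tag{D.3}$$

**Part IV (No partition exists).** First let $\Delta'=0$ and $\|\Delta\|_F^2\le F_0+g$. For a unit vector $a$, put $\delta=\|a^\top[B,\Lambda B,\dots,\Lambda^{q-2}B]\|$. By (D.2) and the singular value bound, there are $x,y\in\mathbb R^p$ with $\|c_i-\nu_i(x,y)\|\le C\delta$ for all $i$. The two blocks of $c_i$ give
$$\|a_i-\nu_iG_ix\|\le C\delta,\qquad\|\Delta_i^\top G_ix-(y-H_ix)\|\le C\delta.$$
By the first inequality, either $\delta\ge1/C$ or $\|x\|\ge1/C$. In the latter case, divide the second inequality by $\|G_ix\|\ge\|x\|$ and use (D.1):
$$\sqrt{F_0+2g}\le\sqrt{F(x,y)}\le\|\Delta\|_F+C\delta\le\sqrt{F_0+g}+C\delta.$$
So $\delta\ge1/C$ in both cases. Now allow $\|\Delta'\|_F\le\alpha^{q-1}$. Every system in the prior then satisfies
$$\sigma_{\min}\big([B,AB,\dots,A^{q-2}B]\big)\ge\alpha^{q-2}/C-C\alpha^{q-1}\ge\alpha^{q-2}/C.$$

Apply a pulse of height $h$ to each input channel in turn, each followed by a long pause. As the pauses grow, the disturbance-free matrix $\Phi\Phi^\top$ converges to
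$$h^2\operatorname{diag}\Big(\sum_{k\ge0}A^kBB^\top(A^\top)^k,\ I_m\Big)\succeq\frac{h^2\alpha^{2q-4}}{C}I.$$
The convergence is uniform on the prior, since $\|A\|\le1/2$. For the same reason, the disturbance changes $\Phi$ by at most $2$ in norm. Thus $h=C\alpha^{2-2q}$ ensures $\Phi\Phi^\top\succeq D$, and this input succeeds by Lemma 3. Hence
$$E^\star\le C\alpha^{4-4q}.\tag{D.4}$$

**Part V (Conclusion).** The bounds (D.3) and (D.4) differ by a factor $\alpha^{-2}/C$. For $\alpha=2^{-t}$, the instance has bit length $b\le t\operatorname{poly}(\ell)$. Since $\vartheta<1$, a sufficiently large polynomial $t=t(\ell)$ makes this factor exceed $2^{2b^\vartheta}$. An approximation of $E^\star$ within $2^{b^\vartheta}$ would then decide PARTITION. $\square$
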